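# ON SEMICONTINUOUS APPROXIMATION OF RANDOM FUNCTIONS ON BOREL REGIONS

Claude

*Autonomous unpublished manuscript*

## Exact Relations between Convergence Almost Surely and in Probability

Vogel and Lachout showed that a lower semicontinuous approximation in probability, restricted to a convergence region, need not have an almost surely convergent subsequence. For jointly measurable functions on a Polish space and any Borel region, we prove that it is nevertheless equivalent to an almost sure property: every subsequence has a further subsequence which converges once an arbitrarily small, randomly placed proportion of its terms is discarded. On atomless probability spaces we determine exactly the regions and limit functions for which discarding is never needed, and those for which no subsequence is needed. Necessary and sufficient conditions for the stability of random optimization problems are derived.

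*Keywords:* epi-convergence, convergence in probability, subsequence principle, almost sure representation, stability

*AMS Subject Classification:* 90C15, 90C31, 60B10, 54H05

## 1. INTRODUCTION

An optimization problem with estimated data is random. If the estimates converge almost surely, deterministic stability theorems can be applied to each realization. If they converge only in probability, one would like to extract almost surely convergent subsequences and use the same theorems. It is therefore important to know how the two modes of convergence are related.

For random closed sets in $\mathbb R^p$ this was studied by Salinetti and Wets [13]. Vogel [15] and Vogel and Lachout [17] split epi-convergence into a lower and an upper part and restricted both to a closed convergence region $X\subset\mathbb R^p$. Lachout [9] carried the definitions over to topological spaces. Convergence in distribution on Euclidean and locally compact spaces is treated in [4, 5, 6, 16].

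The closest earlier work is [17]. There the almost sure lower approximation is characterized for closed $X$ and a limit which is lower semicontinuous (l.s.c.) on $X$. Almost sure convergence along sub-subsequences is shown to imply convergence in probability. The converse is proved under a stronger hypothesis, and an example with $X=\{0\}$ shows that it fails in general. To our knowledge, no almost sure description valid for all regions has been given since.

Our main result, Theorem 4.1, is such a description. It holds on every Polish space, for every Borel region and for all jointly measurable functions. The lower approximation holds in probability if and only if every subsequence has a further subsequence in which, almost surely, it holds along index sets of lower density arbitrarily close to one. In the setting of [17], our notion of approximation in probability is the one used there.

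We then ask when this description can be simplified. On an atomless probability space the answer depends only on the sets $\{x\in X: f_0(x,\omega)>a\}$, where $f_0$ is the limit function. The ordinary subsequence principle holds for all approximating sequences exactly when these sets are almost surely open and locally compact (Theorem 5.1). The whole sequence can always be made almost surely convergent, by discarding each term with arbitrarily small probability, exactly when they are almost surely $\sigma$-compact (Theorem 5.2). For deterministic $f_0$, $\sigma$-compactness is also the exact condition for a representation of Skorokhod type (Theorem 5.3). It is satisfied for closed $X\subset\mathbb R^p$ and l.s.c. $f_0$, but not for $f_0\equiv0$ on an infinite-dimensional Banach space.

The last section extends the stability theorem [17, Theorem 4.4] to Polish spaces and Borel regions, with tightness in place of a fixed compact set, and proves converses.

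## 2. SETTING OF THE PROBLEM

Let $[\Omega,\mathcal A,P]$ be a complete probability space, $(E,d)$ a complete separable metric space, and $X\subset E$ a Borel set. The problems

$$(\mathbb P_n)\qquad \min_{x\in\Gamma_n(\omega)}f_n(x,\omega),\qquad n\in\mathbb N,$$

approximate a problem $(\mathbb P_0)$ of the same form. All functions $f_n:E\times\Omega\to\overline{\mathbb R}$, $n\ge0$, are jointly measurable, and all $\Gamma_n$ have measurable graphs. The constraints play no role until Section 6. We put

$$B_a(\omega)=\{x\in X: f_0(x,\omega)>a\},\qquad a\in\mathbb R.$$

By $U_rC$ we denote the open $r$-neighborhood of $C$, with $U_r\emptyset=\emptyset$ and $\inf\emptyset=+\infty$. A *random compact set* is a multifunction with measurable graph and compact, possibly empty, values. Sections of a set $H$ in a product are written $H(\omega)$.

We use four known results.

**Fact 2.1** ([3, Theorems III.22, III.23])**.** Let $H$ be a measurable subset of the product of a complete probability space and a Polish space. Then the projection of $H$ to the first factor is measurable, and $H$ has a measurable selection on it.

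In particular, the infima, distances and hitting events occurring below are measurable.

**Fact 2.2** (Komlós [8], in the form due to Balder [2])**.** Let $m_n$ be random elements of a compact metric space. For every infinite $J_0\subset\mathbb N$ there are an infinite $J\subset J_0$ and a transition probability $(\nu_\omega)$ such that, for every sequence $n_1<n_2<\dots$ in $J$,

$$\frac1k\sum_{i=1}^k\delta_{m_{n_i}(\omega)}\to\nu_\omega\quad\text{weakly, for almost all }\omega .$$

**Fact 2.3** (Saint Raymond [12])**.** A Borel set with $\sigma$-compact sections in a product of two compact metric spaces is a countable union of Borel sets with compact sections.

**Fact 2.4** (Preiss [11])**.** On the space $\mathbb Q$ there is a weakly compact set of probability measures which is not uniformly tight.

For standard properties of analytic sets and of the hyperspace of compact sets we refer to [7].

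## 3. ALMOST SURE APPROXIMATION OF RANDOM FUNCTIONS

**Definition 3.1.** A set $I\subset\mathbb N$ is *admissible for $\omega$* if

$$\liminf_{k\to\infty}f_{n_k}(x_k,\omega)\ge f_0(x,\omega)$$

whenever $n_1<n_2<\dots$ belong to $I$, $x_k\in E$ and $x_k\to x\in X$. We write $f_n\xrightarrow[X]{\text{l-a.s.}}f_0$ if $\mathbb N$ is admissible for almost all $\omega$.

Finite sets are admissible, and so are subsets of admissible sets. An infinite set $I$ is admissible exactly when $(f_n(\cdot,\omega))_{n\in I}$ is a lower semicontinuous approximation to $f_0(\cdot,\omega)$ at $X$ in the sense of [17].

**Definition 3.2.** A *test pair* $(C,a)$ consists of a real number $a$ and a random compact set $C$ with $C(\omega)\subset B_a(\omega)$ for all $\omega$. It is *simple* if $C$ equals a fixed compact set on some event and is empty elsewhere. For $r>0$ we put

$$F_n(C,a,r)=\Big\{\omega:\inf_{x\in U_rC(\omega)}f_n(x,\omega)<a\Big\}.$$

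We encode functions by their infima over a countable base, as in the usual proof of sequential compactness for epi-convergence (cf. [1]). Let $V_1,V_2,\dots$ be the open balls with rational radii and centers in a countable dense set. Let $\rho$ be a metric for the compact space $M=\overline{\mathbb R}^{\mathbb N}$, whose points are written $m=(m^j)$. Define

$$m_n(\omega)=\Big(\inf_{V_j}f_n(\cdot,\omega)\Big)_{j\in\mathbb N},\qquad g(m,x)=\sup\{m^j:x\in V_j\},$$

$$M_0(\omega)=\{m\in M: g(m,x)\ge f_0(x,\omega)\ \text{ for all }x\in X\}.$$

The function $g$ is Borel. The epi-limes inferior of $(f_n(\cdot,\omega))$ at $x$ equals $g(\liminf_n m_n(\omega),x)$, with the limit taken coordinatewise.

**Lemma 3.1.** Let $\omega\in\Omega$ and $I\subset\mathbb N$.

i) If $I$ is admissible for $\omega$ and $(C,a)$ is a test pair, there is $r>0$ such that $\omega\in F_n(C,a,r)$ for only finitely many $n\in I$.

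ii) $I$ is admissible for $\omega$ if and only if all cluster points of $(m_n(\omega))_{n\in I}$ lie in $M_0(\omega)$.

*Proof.* We suppress $\omega$.

i) Otherwise there are $n_1<n_2<\dots$ in $I$ and $x_k\in U_{1/k}C$ with $f_{n_k}(x_k)<a$. A subsequence of $(x_k)$ converges to a point of $C$, where $f_0>a$. This contradicts admissibility.

ii) Suppose a cluster point $m$ satisfies $g(m,x)<a<f_0(x)$ with $x\in X$. For every $V_j\ni x$ we have $\inf_{V_j}f_n<a$ for infinitely many $n\in I$, so $I$ is not admissible.

Conversely, if $I$ is not admissible, there are $a\in\mathbb R$, indices $n_1<n_2<\dots$ in $I$ and points $x_k\to x\in X$ with $f_{n_k}(x_k)<a<f_0(x)$. Any cluster point $m$ of $(m_{n_k})$ satisfies $g(m,x)\le a$, so $m\notin M_0$. □

**Lemma 3.2.**

i) Let $S$ be Polish, $\lambda$ a finite measure on the product $\sigma$-field of $\Omega\times S$, and $H$ a measurable set. Then $\lambda(H)$ is the supremum of $\lambda(\operatorname{Graph}C)$ over the random compact sets $C$ with $\operatorname{Graph}C\subset H$.

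ii) Let $\lambda\neq0$ be a finite measure concentrated on $\operatorname{Graph}B_a$, with first marginal absolutely continuous with respect to $P$. Then $\lambda(\operatorname{Graph}C)>0$ for some test pair $(C,a)$. The pair can be chosen simple if

$$f_0(\cdot,\omega)|_X\text{ is l.s.c. for almost all }\omega,\quad\text{or}\quad f_0\text{ is deterministic.}\tag{3.1}$$

iii) If a random compact set $C$ in a Polish space lies almost surely in a Borel set $D$, then for each $\eta>0$ there is a compact $K\subset D$ with $P\{C\subset K\}\ge1-\eta$.

*Proof.* i) Consider the measurable sets which, together with their complements, can be approximated in measure from inside by measurable sets with closed sections. They form a $\sigma$-field containing every rectangle with closed second factor, so every measurable set is among them. It remains to intersect with $\Omega\times K$, where the compact set $K$ carries almost all of the second marginal.

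ii) The first assertion follows from i). For deterministic $f_0$, take a compact $K\subset B_a$ with $\lambda(\Omega\times K)>0$. In the l.s.c. case put $A_j=\{\omega:X\cap V_j\subset B_a(\omega)\}$. The rectangles $A_j\times(X\cap V_j)$ cover $\operatorname{Graph}B_a$ up to a $\lambda$-null set. Hence $\lambda(A_j\times K)>0$ for some $j$ and some compact $K\subset X\cap V_j$.

iii) By Fact 2.1, $C$ is a random element of the Polish hyperspace of compact sets. The compact subsets of $D$ form a coanalytic, hence universally measurable, set of full measure. It contains a compact family of measure at least $1-\eta$. The union $K$ of this family is compact. □

The following statement is a counterpart of [17, Theorem 3.1] which needs no finite dimension, no closedness of $X$ and no semicontinuity.

**Theorem 3.1.** We have $f_n\xrightarrow[X]{\text{l-a.s.}}f_0$ if and only if, for every test pair $(C,a)$,

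$$\lim_{n\to\infty,\ r\downarrow0}P\Big(\bigcup_{k\ge n}F_k(C,a,r)\Big)=0 .$$

Under (3.1), simple test pairs suffice.

*Proof.* The events decrease as $n$ grows and $r$ decreases, so necessity follows from Lemma 3.1 i).

Suppose the almost sure approximation fails. By Fact 2.1 there are a rational $a$, an event $\Omega_1$ of positive probability and a measurable $\xi(\omega)\in B_a(\omega)$ on $\Omega_1$ with $g(\liminf_n m_n(\omega),\xi(\omega))<a$. Apply Lemma 3.2 ii) to the image of $P|_{\Omega_1}$ under $\omega\mapsto(\omega,\xi(\omega))$. We obtain a test pair, simple under (3.1), such that $\xi\in C$ with positive probability. On that event $F_k(C,a,r)$ occurs infinitely often for every $r>0$. □

## 4. APPROXIMATION IN PROBABILITY OF RANDOM FUNCTIONS

As in [17], the notion in probability is obtained by omitting the union.

**Definition 4.1.** We write $f_n\xrightarrow[X]{\text{l-prob}}f_0$ if, for every test pair $(C,a)$,

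$$\lim_{r\downarrow0}\ \limsup_{n\to\infty}P\big(F_n(C,a,r)\big)=0.\tag{4.1}$$

**Definition 4.2.** Let $J=\{n_1<n_2<\dots\}\subset\mathbb N$. The *lower density in $J$* of a set $I\subset J$ is $\liminf_k k^{-1}\#\{i\le k:n_i\in I\}$. A *$\delta$-thinning of $J$* is a family of events $(G_n)_{n\in J}$ such that $P(G_n)\ge1-\delta$ for all $n\in J$, and $\{n\in J:\omega\in G_n\}$ is admissible for almost all $\omega$.

We can now state the main result.

**Theorem 4.1.** The following statements are equivalent.

(a) $f_n\xrightarrow[X]{\text{l-prob}}f_0$.

(b) Every infinite $J_0\subset\mathbb N$ contains an infinite $J$ such that, for almost all $\omega$ and every $\delta>0$, some subset of $J$ of lower density at least $1-\delta$ in $J$ is admissible for $\omega$.

(c) Every infinite $J_0\subset\mathbb N$ contains an infinite $J$ which has a $\delta$-thinning for every $\delta>0$.

(d) $P(A_n)\to0$ for every sequence of events $(A_n)$ such that, for almost all $\omega$, the set $\{n:\omega\in A_n\}$ has no infinite subset admissible for $\omega$.

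Under (3.1), they are also equivalent to the validity of (4.1) for all simple test pairs.

*Proof.* i) Assume (a). Given $J_0$, apply Fact 2.2 to $(m_n)$ to obtain $J=\{n_1<n_2<\dots\}$ and $(\nu_\omega)$. Let $Q$ be the completion of the measure $\nu_\omega(dm)P(d\omega)$. For every product measurable $O\subset\Omega\times M$ with open sections,

$$\liminf_{n\in J}P\{\omega:m_n(\omega)\in O(\omega)\}\ge Q(O).\tag{4.2}$$

To see this, take a subsequence realizing the lower limit, and apply the portmanteau theorem and Fatou's lemma to its Cesàro means.

We claim that

$$Q(H)=1\quad\text{for some product measurable }H\subset\operatorname{Graph}M_0.\tag{4.3}$$

The complement of $\operatorname{Graph}M_0$ is the union, over rational $a$, of the sets

$$N_a=\{(\omega,m): g(m,x)<a\text{ for some }x\in B_a(\omega)\}.$$

By Fact 2.1, $N_a$ is $Q$-measurable, and such a point $x=\xi(\omega,m)$ can be selected measurably on $N_a$.

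Suppose $Q(N_a)>0$. Let $\lambda$ be the image of $Q|_{N_a}$ under $(\omega,m)\mapsto(\omega,\xi(\omega,m))$. Lemma 3.2 ii) gives a test pair $(C,a)$ with $c:=\lambda(\operatorname{Graph}C)>0$. For $r>0$ put

$$O_r=\bigcup_{j:\ \operatorname{diam}V_j<r}\{\omega:V_j\cap C(\omega)\ne\emptyset\}\times\{m:m^j<a\}.$$

This set has open sections. It contains every $(\omega,m)\in N_a$ with $\xi(\omega,m)\in C(\omega)$, so $Q(O_r)\ge c$. Moreover, $m_n(\omega)\in O_r(\omega)$ implies $\omega\in F_n(C,a,r)$. By (4.2),

$$\limsup_nP(F_n(C,a,r))\ge c\quad\text{for every }r>0,$$

contrary to (4.1). This proves (4.3). Under (3.1) only a simple pair was needed, and (a) will not be used again in ii) and iii).

ii) *(4.3) implies (b).* Fix $\omega$ such that $\nu_\omega(H(\omega))=1$ and the empirical measures along $J$ converge to $\nu_\omega$. For $0<\delta<1$ choose a compact $L\subset H(\omega)$ with $\nu_\omega(L)>1-\delta$. The sets

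$$I_s=\{i:\rho(m_{n_i}(\omega),L)<1/s\},\qquad s\in\mathbb N,$$

decrease, and each has lower density greater than $1-\delta$ in $\mathbb N$. Choose $k_1<k_2<\dots$ with $\#(I_s\cap[1,k])\ge(1-\delta)k$ for $k\ge k_s$, and put

$$I=\bigcup_s\big(I_s\cap[1,k_{s+1}]\big).$$

For $k_s\le k\le k_{s+1}$ the set $I$ contains $I_s\cap[1,k]$, so its lower density is at least $1-\delta$. Each $I\setminus I_s$ is finite, so all cluster points of $(m_{n_i}(\omega))_{i\in I}$ lie in $L\subset M_0(\omega)$. By Lemma 3.1 ii), $\{n_i:i\in I\}$ is admissible.

iii) *(4.3) implies (c).* By Lemma 3.2 i) there is a random compact set $L$ with $\operatorname{Graph}L\subset H$ and $Q(\operatorname{Graph}L)>1-\delta$. By (4.2),

$$\liminf_{n\in J}P\{\rho(m_n,L)<r\}>1-\delta\quad\text{for every }r>0.$$

Hence there are $r_n\to0$ such that $G_n=\{\rho(m_n,L)<r_n\}$ has probability at least $1-\delta$ for all but finitely many $n\in J$. For the remaining $n$ put $G_n=\Omega$. By Lemma 3.1 ii) this is a $\delta$-thinning.

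iv) *Each of (b) and (c) implies (d).* Let $(A_n)$ be as in (d), and suppose $P(A_n)\ge c>0$ for all $n$ in an infinite set $J_0$. Almost surely, $\{n:\omega\in A_n\}$ meets every admissible set in a finite set.

If $J$ is as in (b), it follows that $\{n\in J:\omega\in A_n\}$ almost surely has density zero in $J$. By dominated convergence the Cesàro means of $(P(A_n))_{n\in J}$ tend to zero, a contradiction.

If $J$ is as in (c), take a $c/2$-thinning. Then $P(A_n\cap G_n)\ge c/2$ for $n\in J$. So these events occur infinitely often with probability at least $c/2$, again a contradiction.

v) *(d) implies (a).* If (4.1) fails, there are $c>0$ and $n_1<n_2<\dots$ such that $A_{n_k}=F_{n_k}(C,a,1/k)$ has probability at least $c$. Put $A_n=\emptyset$ for all other $n$. By Lemma 3.1 i) these events satisfy the hypothesis in (d), so (d) fails. □

Statement (d) is the form in which deterministic results are transferred to convergence in probability. Upper semicontinuous approximations are covered by a change of sign.

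We next compare Definition 4.1 with that of [17]. For closed $X\subset\mathbb R^p$ put $Z(\omega)=\operatorname{Epi}f_0(\cdot,\omega)\cap(X\times\mathbb R)$ and

$$\mathcal D^n_{l,\varepsilon}(\omega)=\big(\operatorname{clo}\operatorname{Epi}f_n(\cdot,\omega)\cap[\operatorname{clo}U_{1/l}X\times\mathbb R]\big)\setminus U_\varepsilon Z(\omega).$$

The requirement in [17, Definition 4.1] is

$$\lim_{n,l\to\infty}P\{\mathcal D^n_{l,\varepsilon}\cap K'\neq\emptyset\}=0\quad\text{for all }\varepsilon>0\text{ and all compact }K'\subset\mathbb R^{p+1}.\tag{4.4}$$

It depends only on the l.s.c. hull of $f_0(\cdot,\omega)|_X$, so the semicontinuity assumed next is no restriction.

**Proposition 4.1.** Let $X$ be closed in $E=\mathbb R^p$, and let $f_0(\cdot,\omega)|_X$ be l.s.c. almost surely. Then (4.4) is equivalent to $f_n\xrightarrow[X]{\text{l-prob}}f_0$.

*Proof.* Assume (4.4). Let $(C,a)$ be a simple pair with $C=K$ on the event $A$. Almost surely on $A$, the compact set $K\times\{a\}$ misses the closed set $Z(\omega)$. Given $\eta>0$, choose $\varepsilon\in(0,1)$ so that their distance is at least $2\varepsilon$ on $A$, apart from an event of probability at most $\eta$. For $1/l\le\varepsilon$ we obtain

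$$P(F_n(C,a,1/l))\le\eta+P\{\mathcal D^n_{l,\varepsilon}\cap(\operatorname{clo}U_1K\times\{a\})\ne\emptyset\}.$$

Thus (4.1) holds for simple pairs, which suffices by Theorem 4.1.

If (4.4) fails, there are $\varepsilon$, $K'$, $n_k\uparrow\infty$ and $l_k\to\infty$ such that the probabilities of $A_{n_k}=\{\mathcal D^{n_k}_{l_k,\varepsilon}\cap K'\ne\emptyset\}$ stay away from zero. Put $A_n=\emptyset$ otherwise. Any infinite subset of $\{n:\omega\in A_n\}$ has a subsequence along which points of $\operatorname{Epi}f_n(\cdot,\omega)$ converge to some $(x,t)\notin Z(\omega)$ with $x\in X$. Then $t<f_0(x,\omega)$, so the subset is not admissible. Hence (d) fails. □

## 5. CONDITIONS ON THE CONVERGENCE REGION

Theorem 4.1 (c) involves two operations, passing to a subsequence and thinning. We now determine when each of them can be omitted.

Both counterexamples have the same form. Given $a\in\mathbb R$, an event $\Omega_1$ and measurable maps $y_n:\Omega_1\to E$, put

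$$f_n(x,\omega)=\begin{cases}a&\text{if }\omega\in\Omega_1\text{ and }x=y_n(\omega),\\+\infty&\text{otherwise.}\end{cases}\tag{5.1}$$

These functions are l.s.c. in $x$. Outside $\Omega_1$ every index set is admissible. For $\omega\in\Omega_1$, a set $I$ is admissible exactly when $(y_n(\omega))_{n\in I}$ has no cluster point in $B_a(\omega)$.

Since $B_a$ is the union of the sets $B_b$ with rational $b>a$, the conditions on $B_a$ below need only be checked for rational $a$.

**Theorem 5.1.** For given $X$ and $f_0$ consider the following statements.

(a) For almost all $\omega$, all sets $B_a(\omega)$ are open in $E$ and locally compact.

(b) Every sequence with $f_n\xrightarrow[X]{\text{l-prob}}f_0$ has a subsequence with $f_{n_k}\xrightarrow[X]{\text{l-a.s.}}f_0$.

Then (a) implies (b). If $P$ is atomless, (b) implies (a).

*Proof.* Let $B_a^\circ(\omega)$ be the union of those $V_j$ whose closure is a compact subset of $B_a(\omega)$. This multifunction has a measurable graph. Statement (a) says that $B_a^\circ=B_a$ almost surely for all rational $a$.

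i) Assume (a). If $\operatorname{clo}V_j$ is compact and $a$ is rational, (4.1) gives

$$P\{\omega:\operatorname{clo}V_j\subset B_a(\omega),\ m_n^j(\omega)<a\}\to0 .$$

Choose a subsequence along which these probabilities are summable for each such $(j,a)$. By the Borel–Cantelli lemma its epi-limes inferior is almost surely at least $a$ on $B_a^\circ(\omega)=B_a(\omega)$, for all rational $a$. This proves (b).

ii) Let $P$ be atomless and let (a) fail. We extend the idea of the example in [17, Section 4]. There are a rational $a$, an event $\Omega_1$ of positive probability and a measurable $\xi(\omega)\in B_a(\omega)\setminus B_a^\circ(\omega)$ on $\Omega_1$.

For $v\in\mathbb N$ let $j=j(v,\omega)$ be the first index with $\xi(\omega)\in V_j$ and $\operatorname{diam}V_j<1/v$. If $\operatorname{clo}V_j$ is not compact, let $(y_{v,n}(\omega))_n$ be a sequence in it without cluster points, fixed in advance for each such $j$. If it is compact, it is not contained in $B_a(\omega)$. We then let $y_{v,n}(\omega)$ be a measurably selected point of $\operatorname{clo}V_j\setminus B_a(\omega)$, the same for all $n$. In both cases $d(y_{v,n},\xi)\le1/v$, and $(y_{v,n}(\omega))_n$ has no cluster point in $B_a(\omega)$.

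Since $P$ is atomless, there are independent variables $R_n$ with $P\{R_n=v\}=2^{-v}$, $v\in\mathbb N$. Define $f_n$ by (5.1) with $y_n=y_{R_n,n}$. For $\omega\in\Omega_1$, a set $I$ is admissible exactly when $(R_n(\omega))_{n\in I}$ is bounded.

The events $\{R_n\le v\}$ therefore form a $2^{-v}$-thinning of $\mathbb N$, and Theorem 4.1 gives $f_n\xrightarrow[X]{\text{l-prob}}f_0$. But every fixed subsequence of $(R_n)$ is almost surely unbounded, so (b) fails. □

By the strong law of large numbers, for almost all $\omega\in\Omega_1$ no admissible set in this example has density one in a given $J$. Thus $\delta=0$ cannot be allowed in Theorem 4.1.

For the second question we need a measurable form of Hurewicz's theorem on sets which are not $\sigma$-compact. The construction is classical (cf. [7, Section 21], and [10, 12] for related parametric results). We give it in a form to which Fact 2.1 applies.

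Let $(\hat E,\hat d)$ be a metric compactification of $E$; then $E$ is Borel in $\hat E$. Let $2^{\mathbb N}$ be the Cantor space of subsets of $\mathbb N$, with a compatible metric, and let $\mathrm{Fin}$ be the subspace of finite sets.

**Lemma 5.1.** Let $B\subset\Omega\times\hat E$ be product measurable. Then $\Omega_1=\{\omega:B(\omega)\text{ is not }\sigma\text{-compact}\}$ is an event, and the following hold.

i) There are continuous maps $h_\omega:2^{\mathbb N}\to\hat E$, $\omega\in\Omega_1$, such that $h_\omega^{-1}(B(\omega))=2^{\mathbb N}\setminus\mathrm{Fin}$ and $\omega\mapsto h_\omega(s)$ is measurable for each $s\in\mathrm{Fin}$.

ii) If $P(\Omega_1)=0$, there are countably many random compact sets contained in $B$ whose union is $B(\omega)$ almost surely.

*Proof.* Only countably many events are needed to generate $B$. Hence $B(\omega)=B'(\theta(\omega))$ for a measurable $\theta:\Omega\to2^{\mathbb N}$ and a Borel set $B'\subset2^{\mathbb N}\times\hat E$.

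Let $T=\hat E\times\mathbb N^{\mathbb N}$ carry a complete metric $\tau$ for which the projection $\pi:T\to\hat E$ is 1-Lipschitz. Since $B'$ is analytic, there is a closed $Y\subset2^{\mathbb N}\times T$ with $B'(z)=\pi(Y(z))$ for all $z$.

A *scheme for $z$* is a family of points $y_s\in Y(z)$ and $e_s\in\hat E\setminus B'(z)$, $s\in\mathrm{Fin}$, such that

$$\tau(y_{s\cup\{i\}},y_s)\le2^{-|s|},\qquad \hat d(e_s,\pi y_s)\le2^{-|s|},\qquad \hat d(e_{s\cup\{i\}},e_s)\le2^{-i}\tag{5.2}$$

for all $s$ and all $i>\max s$, where $\max\emptyset=0$. We show that a scheme exists if and only if $B'(z)$ is not $\sigma$-compact.

Given a scheme, put $h(t)=\lim_ke_{t\cap[1,k]}$. By the third inequality the limit is uniform in $t$, so $h$ is continuous. For finite $t$ we have $h(t)=e_t\notin B'(z)$. For infinite $t$, the points $y_s$ converge along the initial segments $s$ of $t$ to some $y\in Y(z)$, and $h(t)=\pi y\in B'(z)$. Thus $h^{-1}(B'(z))=2^{\mathbb N}\setminus\mathrm{Fin}$. By Baire's theorem this is not an $F_\sigma$ set, so $B'(z)$ is not $\sigma$-compact.

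Conversely, suppose $B'(z)$ is not $\sigma$-compact. Remove from $Y(z)$ all relatively open sets whose $\pi$-image lies in a $\sigma$-compact subset of $B'(z)$, and call the remainder $Y'$. By the Lindelöf property, $\pi(Y(z)\setminus Y')$ lies in a $\sigma$-compact subset of $B'(z)$. Hence $Y'\ne\emptyset$. For the same reason, if an open set $W$ meets $Y'$, the compact set $\operatorname{clo}\pi(W\cap Y')$ is not contained in $B'(z)$.

We can therefore choose recursively open sets $W_s$ of diameter at most $2^{-|s|}$ meeting $Y'$, and points

$$y_s\in W_s\cap Y',\qquad e_s\in\operatorname{clo}\pi(W_s\cap Y')\setminus B'(z),$$

with $W_{s\cup\{i\}}\subset\{y\in W_s:\hat d(\pi y,e_s)<2^{-i}\}$ for $i>\max s$. These points satisfy (5.2).

The pairs consisting of a point $z$ and a scheme for $z$ form a Borel subset of $2^{\mathbb N}\times(T\times\hat E)^{\mathrm{Fin}}$. By Fact 2.1, $\Omega_1$ is an event and a scheme for $\theta(\omega)$ can be selected measurably on it. This proves i).

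It also follows that the set of $z$ for which $B'(z)$ is not $\sigma$-compact is analytic. If $P(\Omega_1)=0$, this set lies in a Borel set which is null for the law of $\theta$. Delete the sections of $B'$ over that Borel set, apply Fact 2.3, and compose with $\theta$. This proves ii). □

**Theorem 5.2.** For given $X$ and $f_0$ consider the following statements.

(a) For almost all $\omega$, all sets $B_a(\omega)$ are $\sigma$-compact.

(b) For every sequence with $f_n\xrightarrow[X]{\text{l-prob}}f_0$, the whole index set $\mathbb N$ has a $\delta$-thinning for every $\delta>0$.

Then (a) implies (b). If $P$ is atomless, (b) implies (a).

*Proof.* i) Assume (a). By Lemma 5.1 ii) there are test pairs $(C_i,a_i)$, $i\in\mathbb N$, such that almost surely $B_a=\bigcup\{C_i:a_i=a\}$ for all rational $a$. Choose $r_i>0$ and $n(i)$ with $P(F_n(C_i,a_i,r_i))\le\delta2^{-i}$ for $n\ge n(i)$, and put

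$$G_n=\Omega\setminus\bigcup_{i:\ n(i)\le n}F_n(C_i,a_i,r_i).\tag{5.3}$$

Then $P(G_n)\ge1-\delta$. If $\omega\in G_n$ and $n\ge n(i)$, then $f_n(\cdot,\omega)\ge a_i$ on $U_{r_i}C_i(\omega)$. Hence $(G_n)$ is a $\delta$-thinning.

ii) Let $P$ be atomless and let (a) fail. For some rational $a$, Lemma 5.1 applied to $\operatorname{Graph}B_a$ gives an event $\Omega_1$ of positive probability and maps $h_\omega$. Put $P_1=P(\cdot\mid\Omega_1)$.

The space $\mathrm{Fin}$ is countable, metrizable and without isolated points, hence homeomorphic to $\mathbb Q$. By Fact 2.4 there are a weakly compact set $\mathcal M$ of probability measures on $\mathrm{Fin}$ and $c>0$ such that

$$\text{for every compact }L\subset\mathrm{Fin}\text{ there is }\mu\in\mathcal M\text{ with }\mu(L)<1-c.\tag{5.4}$$

As $\mathcal M$ is compact and metrizable, it contains a sequence $(\mu_n)$ which has every element of $\mathcal M$ as a cluster point.

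Take maps $\zeta_n:\Omega_1\to\mathrm{Fin}$ with law $\mu_n$ under $P_1$. Let $y_n(\omega)$ be the first point of a fixed dense sequence in $E$ with $\hat d(y_n(\omega),h_\omega(\zeta_n(\omega)))<1/n$, and define $f_n$ by (5.1). The cluster set of $(y_n(\omega))_{n\in I}$ in $\hat E$ is the $h_\omega$-image of the cluster set of $(\zeta_n(\omega))_{n\in I}$ in $2^{\mathbb N}$. Thus, for $\omega\in\Omega_1$,

$$I\text{ is admissible}\iff\text{all cluster points of }(\zeta_n(\omega))_{n\in I}\text{ lie in }\mathrm{Fin}.\tag{5.5}$$

We first check that $f_n\xrightarrow[X]{\text{l-prob}}f_0$. Every infinite $J_0$ contains an infinite $J$ along which $\mu_n$ converges to some $\mu\in\mathcal M$. Given $\delta\in(0,1)$, take a finite $L\subset\mathrm{Fin}$ with $\mu(L)>1-\delta$. There are $r_n\to0$ with $\mu_n(U_{r_n}L)\ge1-\delta$ for all $n\in J$. By (5.5) the events $(\Omega\setminus\Omega_1)\cup\{\zeta_n\in U_{r_n}L\}$ form a $\delta$-thinning of $J$, and Theorem 4.1 applies.

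Now suppose that $(G_n)$ is a $\delta$-thinning of $\mathbb N$ with $\delta=cP(\Omega_1)/2$. Then $P_1(G_n)\ge1-c/2$. Let $\Lambda(\omega)$ be the cluster set of $(\zeta_n(\omega))$ along $\{n:\omega\in G_n\}$. It is a random compact set in $2^{\mathbb N}$, with graph

$$\bigcap_k\bigcup_{n\ge k}\{(\omega,t):\omega\in\Omega_1\cap G_n,\ t\in U_{1/k}\{\zeta_n(\omega)\}\}.$$

By (5.5), $\Lambda\subset\mathrm{Fin}$ almost surely. Lemma 3.2 iii) gives a compact $L\subset\mathrm{Fin}$ with $P_1\{\Lambda\subset L\}\ge1-c/2$.

Let $U\supset L$ be open and closed in $2^{\mathbb N}$. On $\{\Lambda\subset L\}$ the events $G_n\cap\{\zeta_n\notin U\}$ occur only finitely often. Therefore

$$\limsup_n\mu_n(\mathrm{Fin}\setminus U)\le c/2+c/2=c .$$

It follows that $\mu(\mathrm{Fin}\cap U)\ge1-c$ for all $\mu\in\mathcal M$. Letting $U$ decrease to $L$ contradicts (5.4). □

For a deterministic limit, thinning can be replaced by a change of the joint distribution. An *almost sure representation* of $(f_n)$ is a probability measure $\tilde P$ on $\Omega^{\mathbb N}$, with all marginals equal to $P$, such that $(f_n(\cdot,\omega_n))_n$ is a lower semicontinuous approximation to $f_0$ at $X$ for $\tilde P$-almost all $(\omega_n)$.

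**Theorem 5.3.** Let $f_0$ be deterministic.

i) If all $B_a$ are $\sigma$-compact, then $f_n\xrightarrow[X]{\text{l-prob}}f_0$ holds if and only if $(f_n)$ has an almost sure representation.

ii) If some $B_a$ is not $\sigma$-compact and $P$ is atomless, some sequence with $f_n\xrightarrow[X]{\text{l-prob}}f_0$ has no almost sure representation.

*Proof.* i) Given a representation, Theorem 3.1 on the completed product space yields (4.1) for constant $C$, since these probabilities depend only on the marginals. Hence (4.1) holds for all simple pairs, which suffices by Theorem 4.1.

For the converse, take the sets $C_i$ in (5.3) deterministic. Let $G_n^v$, $r_{i,v}$ and $n(i,v)$ be the objects in (5.3) for $\delta=2^{-v}$. Put $R_n(\omega)=\min\{v:\omega\in G_n^v\}$, so that $P\{R_n\le v\}\ge1-2^{-v}$. For $0<u<1$ let $q_n(u)=\min\{v:P\{R_n\le v\}\ge u\}$, and define

$$\tilde P=\int_0^1\bigotimes_{n\in\mathbb N}P\big(\cdot\mid R_n=q_n(u)\big)\,du .$$

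All marginals equal $P$. If $u\le1-2^{-v}$, then $q_n(u)\le v$ for all $n$. So for $\tilde P$-almost all $(\omega_n)$ the number $w=\sup_nR_n(\omega_n)$ is finite.

Fix such a point and an index $i$, and put $r=\min_{v\le w}r_{i,v}$. Then $f_n(\cdot,\omega_n)\ge a_i$ on $U_rC_i$ for all $n\ge\max_{v\le w}n(i,v)$. This gives the required approximation.

ii) Use the sequence from the proof of Theorem 5.2, with $\Omega_1=\Omega$ and $h_\omega$ independent of $\omega$. Under a representation, the variables $\zeta_n(\omega_n)$ would have laws $\mu_n$, and almost surely all their cluster points would lie in $\mathrm{Fin}$. The last two paragraphs of that proof, with each $G_n$ the whole space, exclude this. □

**Example 5.1.** Let $P$ be atomless and $f_0\equiv0$, so that each $B_a$ is $X$ or $\emptyset$.

- For $E=\mathbb R^p$, the ordinary subsequence principle holds exactly for open $X$. Among closed regions it holds only for $\emptyset$ and $\mathbb R^p$.
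- For every closed $X\subset\mathbb R^p$, approximation in probability is equivalent to the existence of an almost sure representation. This includes the counterexample of [17].
- If $X$ is the set of irrationals in $E=\mathbb R$, or $X=E$ is an infinite-dimensional separable Banach space, neither the subsequence nor the thinning can be omitted from Theorem 4.1 (c).

## 6. STABILITY OF OPTIMAL VALUES AND SOLUTIONS

Following [17], put $\varphi(h)=\inf_Eh$ and $\Psi(h;\alpha)=\bigcap_{\beta>\alpha}\operatorname{clo}\{h\le\beta\}$. Let $\operatorname{excess}(A,B)=\sup_{x\in A}d(x,B)$, which is $0$ for $A=\emptyset$ and $+\infty$ for $A\ne\emptyset=B$. For a random variable $\alpha_n$, the multifunction $\Psi(f_n;\alpha_n)=\{x:g(m_n,x)\le\alpha_n\}$ has a measurable graph.

For extended real random variables, $Y_n\xrightarrow{\text{l-prob}}Y_0$ means that $P\{Y_n<a<Y_0\}\to0$ for all real $a$. Equivalently, every subsequence has a further one with $\liminf Y_n\ge Y_0$ almost surely. The relation $\xrightarrow{\text{u-prob}}$ is obtained by a change of sign. In accordance with [17, Lemma 4.3], $f_n\xrightarrow[\Delta]{\text{epi-u-prob}}f_0$ means that every subsequence has a further one whose epi-limes superior is almost surely at most $f_0$ on $\Delta$.

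The next notion is a set-valued form of asymptotic tightness (cf. [14]).

**Definition 6.1.** Multifunctions $S_n$ with measurable graphs are *tight at $X$* if for each $\eta>0$ there is a compact $K\subset X$ such that $\limsup_nP\{S_n\not\subset U_rK\}\le\eta$ for all $r>0$.

**Lemma 6.1.** Let $f_n\xrightarrow[X]{\text{l-prob}}f_0$, let $(S_n)$ be tight at $X$, and let $S_0$ have a measurable graph. Suppose that, for almost all $\omega$, we have $x\in S_0(\omega)$ whenever $\{n_1<n_2<\dots\}$ is admissible, $x_k\in S_{n_k}(\omega)$ and $x_k\to x\in X$. Then $\operatorname{excess}(S_n,S_0)\to0$ in probability.

*Proof.* Given $\varepsilon,\eta>0$, choose a compact $K\subset X$ and $r_n\to0$ with $P\{S_n\not\subset U_{r_n}K\}\le2\eta$ for large $n$. Put

$$A_n=\{\operatorname{excess}(S_n,S_0)>\varepsilon,\ S_n\subset U_{r_n}K\}.$$

For $\omega\in A_n$ pick $x_n\in S_n(\omega)$ with $d(x_n,S_0(\omega))>\varepsilon$. Along any infinite set of such $n$, these points have a cluster point in $K\setminus S_0(\omega)$. So almost surely no such set is admissible. Theorem 4.1 (d) gives $P(A_n)\to0$, whence $\limsup_nP\{\operatorname{excess}(S_n,S_0)>\varepsilon\}\le2\eta$. □

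**Theorem 6.1.** Let $f_n\xrightarrow[X]{\text{l-prob}}f_0$.

i) Let $\alpha_n\xrightarrow{\text{u-prob}}\alpha_0$ and $S_0=\{x\in X:f_0(x,\cdot)\le\alpha_0\}$. If $(\Psi(f_n;\alpha_n))$ is tight at $X$, then

$$\operatorname{excess}(\Psi(f_n;\alpha_n),S_0)\to0\quad\text{in probability}.\tag{6.1}$$

If $S_0$ is almost surely compact, tightness at $X$ is also necessary for (6.1).

ii) We have $\varphi(f_n)\xrightarrow{\text{l-prob}}\varphi(f_0)$ if and only if, for each real $a$, the sets $S_n^a=\{x\in E:f_n(x,\cdot)<a<\varphi(f_0)\}$ are tight at $X$.

iii) Suppose also that $f_n\xrightarrow[\Delta]{\text{epi-u-prob}}f_0$ for a set $\Delta\subset E$ with $\inf_\Delta f_0=\varphi(f_0)$ almost surely. Then the condition in ii) is equivalent to $\varphi(f_n)\to\varphi(f_0)$ in probability.

*Proof.* i) Passing to subsequences, we may assume $\limsup\alpha_n\le\alpha_0$ almost surely. Let $x_k\in\Psi(f_{n_k};\alpha_{n_k})$ converge to $x\in X$ along an admissible set. For real $\beta>\alpha_0$ and large $k$, there is $x_k'$ with $d(x_k',x_k)<1/k$ and $f_{n_k}(x_k')\le\beta$. Hence $f_0(x)\le\beta$ for every such $\beta$, so $x\in S_0$. Lemma 6.1 gives (6.1).

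If $S_0$ is almost surely compact, Lemma 3.2 iii) gives a compact $K\subset X$ with $P\{S_0\subset K\}\ge1-\eta$. Together with (6.1) this yields tightness.

ii) A limit $x\in X$ of points of $S^a_{n_k}$ along an admissible set would satisfy $f_0(x)\le a<\varphi(f_0)$, which is impossible. Under tightness, Lemma 6.1 with $S_0=\emptyset$ therefore gives

$$P\{\varphi(f_n)<a<\varphi(f_0)\}=P\{S_n^a\ne\emptyset\}\to0 .$$

Conversely, this relation gives tightness with $K=\emptyset$.

iii) Every subsequence has a further one with $\limsup\varphi(f_n)\le\inf_\Delta f_0=\varphi(f_0)$ almost surely. Combine this with ii). □

For $E=\mathbb R^p$ and $X=K$ compact, both tightness conditions hold if

$$P\Big\{\inf_{x\notin K}f_n(x,\cdot)>\max\{\varphi(f_0),\alpha_n\}\Big\}\to1.$$

In view of Proposition 4.1, this recovers the convergence statements of [17, Theorem 4.4]. Condition (4.16) there is printed with $\alpha_0$, but $\alpha_n$ is needed. For instance, let all functions vanish on $K=[-1,1]$, with $f_n=1/n$ and $f_0=1$ elsewhere, and let $\alpha_n=1/n$, $\alpha_0=0$. Then $\Psi(f_n;\alpha_n)=\mathbb R$ while $\Psi(f_0;\alpha_0)=K$.

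Finally we show that the approximation hypothesis cannot be weakened if constraints are allowed. Let $\tilde f_n$ equal $f_n$ on $\Gamma_n$ and $+\infty$ elsewhere. Let $\iota_n$ equal $0$ on $\Gamma_n$ and $+\infty$ elsewhere.

**Theorem 6.2.** We have $f_n\xrightarrow[X]{\text{l-prob}}f_0$ if and only if the following holds. Whenever $\iota_n\xrightarrow[X]{\text{l-prob}}\iota_0$, $\alpha_n\xrightarrow{\text{u-prob}}\alpha_0$ and $(\Psi(\tilde f_n;\alpha_n))$ is tight at $X$,

$$\operatorname{excess}\big(\Psi(\tilde f_n;\alpha_n),\{x\in X:\tilde f_0(x,\cdot)\le\alpha_0\}\big)\to0\quad\text{in probability}.\tag{6.2}$$

*Proof.* Assume $f_n\xrightarrow[X]{\text{l-prob}}f_0$. An index set admissible for both $(f_n)$ and $(\iota_n)$ is admissible for $(\tilde f_n)$. Indeed, let $x_k\to x\in X$. If $x\in\Gamma_0$, use $\tilde f_n\ge f_n$. If $x\notin\Gamma_0$, then $x_k\notin\Gamma_{n_k}$ for large $k$. Applying Theorem 4.1 (c) twice and intersecting the thinnings, we obtain $\tilde f_n\xrightarrow[X]{\text{l-prob}}\tilde f_0$. Theorem 6.1 i) now gives (6.2).

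Conversely, let (4.1) fail for $(C,a)$. Choose $r_n\to0$ with $\limsup_nP(F_n(C,a,r_n))>0$. Put $\Gamma_n=U_{r_n}C$, $\Gamma_0=C$ and $\alpha_n=\alpha_0=a$. Then $\mathbb N$ is admissible for $(\iota_n)$ at every $\omega$. The sets $\Psi(\tilde f_n;a)\subset\operatorname{clo}U_{r_n}C$ are tight at $X$ by Lemma 3.2 iii). The second set in (6.2) is empty, whereas the first is nonempty on $F_n(C,a,r_n)$. Hence (6.2) fails. □
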